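\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\title{A Counting Proof of the Sampling Theorem for Convex Programs with Multiple Chance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scenario approach replaces each chance constraint of a convex program by finitely many sampled
constraints. The Sampling Theorem of Schildbach, Fagiano, and Morari bounds the tail of the resulting
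violation probability by a binomial sum, whose length is the support rank of the constraint. Its
proof rests on a theorem of Campi and Garatti, which is obtained from a moment problem, an
enlargement of the solution, and a perturbation that removes degeneracy.

This paper gives a short and self-contained proof. Among finitely many constraints of support rank
$r$, the subsets with a given solution split into intervals of the subset lattice, each of which
prescribes at most $r$ members. This follows by induction on $r$, with one separating hyperplane
per step. A triangular system of equations counts the intervals, and the law of large numbers turns
the count into the theorem. Degenerate problems and feasible sets without interior need no separate
treatment.
\end{abstract}

\section{Introduction}\label{Sec:Intro}

Many optimization problems require a decision $x\in\R^d$ to be made before the data of its
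constraints are known. If these data are random and can be sampled, the decision can be computed
from the samples. The question is then how likely it is to fail on new data.

\subsection{Chance-Constrained Optimization}

Let $\delta$ denote the random data. A \emph{chance constraint} asks that an inequality
$f(x,\delta)\leq0$ be violated with probability at most $\ep$. Even if $f$ is convex in $x$, the
decisions with this property need not form a convex set. A problem may contain several chance
constraints, each with its own level $\ep$ and each depending on only a few directions of the
decision space.

\subsection{The Scenario Approach}\label{Sec:Known}

The \emph{scenario approach} \cite{CalCam05} imposes the inequality for $K$ independent samples of
$\delta$ and solves the resulting convex program. Campi and Garatti \cite{CamGar08} proved that the
violation probability $V$ of its solution satisfies
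\begin{equation}\label{Equ:Classic}
  \Pr[V>\ep]\leq\sum_{j=0}^{d-1}\binom{K}{j}\ep^j(1-\ep)^{K-j},
\end{equation}
if the sampled programs have unique solutions and feasible sets with non-empty interior. Schildbach,
Fagiano, and Morari \cite[Thm.~4.1]{SFM13} extended this to multiple chance constraints, with $d$
replaced by the \emph{support rank} of the constraint in question. This extension is the
\emph{Sampling Theorem}.

The existing proof has four stages. First, Radon's theorem bounds the number of \emph{support
constraints}, which are those whose removal changes the solution \cite[Lem.~3.8]{SFM13}. Second, a
moment problem gives the law of $V$ when this number is always maximal. Third, the solution is
enlarged to a ball to cover problems with fewer support constraints. Fourth, the constraints are
perturbed, and a limit is taken, to cover \emph{degenerate} problems, in which the support
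constraints alone do not determine the solution. The last three stages are taken from
\cite{CamGar08}; see also \cite{Cal10} for an approach by regularization.

Shorter arguments are known for non-degenerate problems. One uses duality \cite{CamGar18}. Another
pads the support constraints by means of random marks and applies the Hausdorff moment theorem
\cite[Cor.~4.6]{Cal26a}. Their hypothesis cannot simply be dropped: Calafiore \cite{Cal26b} shows
that for degenerate problems, \eqref{Equ:Classic} may fail if $d$ is replaced by a bound on the
number of constraints needed to determine the solution. A proof of the full theorem must therefore
take more from convexity than such a bound.

According to \cite[Sec.~1.2]{Cal26b}, Zhang and Yang have proved \eqref{Equ:Classic} for programs
with unique optimizers without the assumption of a non-empty interior. Their work is known here only
through that summary, so the comparison below does not extend to their proof.

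\subsection{Novel Contributions}

This paper proves the Sampling Theorem in full by a finite argument and a single limit. The new step
is the Partition Lemma (Lemma~\ref{Lem:Partition}). It does the work of the first and the fourth
stage in one short induction, which makes no distinction between degenerate and non-degenerate
problems. An elementary count then does the work of the second and the third stage. The proof needs
no theorem of Helly or Radon, no perturbation, no random marks, and no moment problem. Apart from the
continuity of convex functions, it uses only the separation of a point from a polytope, the strong
law of large numbers, and Fatou's lemma.

Several of the ideas have precedents. For non-degenerate problems, the count in
Lemma~\ref{Lem:Count} goes back to Clarkson \cite{Cla93} and to G\"artner and Welzl \cite{GarWel01},
who also make the comparison with the $r$ smallest elements of a random set. Brise and G\"artner
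\cite{BriGar11} identify non-degenerate violator spaces with partitions into intervals. For abstract
problems, removing degeneracy can force the dimension up \cite{MatSko07}; the Partition Lemma shows
that for convex programs the required partition exists without any such loss. Its induction is akin
to Helly's proof of his theorem \cite{Hel23} and to Seidel's algorithm \cite{Sei91}. Wegner's
collapsing theorem \cite{Weg75} yields a related partition, of the intersecting subfamilies of a
family of convex sets. The passage from a finite population to independent samples is also used in
\cite{Cal26b}. None of these results is assumed below.

\subsection{Organization of the Paper}

Section~\ref{Sec:Problem} fixes the setting. Section~\ref{Sec:Structure} proves the Partition Lemma,
and Section~\ref{Sec:Feasibility} derives the Sampling Theorem from it. Section~\ref{Sec:Example}
carries out the construction for a small degenerate program. The discarding of samples
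\cite[Sec.~5]{SFM13} is not considered.

\section{Problem Formulation}\label{Sec:Problem}

This section recalls the setting of \cite{SFM13} and spells out what is meant by a tie-break rule.
Throughout, $[n]:=\{1,\dots,n\}$ and $[0]:=\emptyset$.

\subsection{Scenario Program with Multiple Chance Constraints}

Let $\X\subset\R^d$ be compact and convex, let $c\in\R^d$, and let $\delta$ be a random element of a
set $\Delta$. Chance constraint $i\in[N]$ is given by a function $f_i:\R^d\times\Delta\to\R$ and a
level $\ep_i\in(0,1)$. It receives its own samples $\delta^{(i,1)},\dots,\delta^{(i,K_i)}$. The
\emph{scenario program} is
\begin{equation}\label{Equ:MSP}
  \min_{x\in\X}\ c^{\mathrm T}x\qquad\text{s.t.}\qquad
  f_i\bigl(x,\delta^{(i,\kappa)}\bigr)\leq0\quad\forall\,\kappa\in[K_i],\ \forall\,i\in[N].
\end{equation}

\begin{assumption}[Convexity, Independence, Feasibility]\label{Ass:Basic}
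(a) Each $f_i(\cdot,\delta)$ is convex for almost every $\delta$.
(b) All samples are independent copies of $\delta$.
(c) For all sample sizes, \eqref{Equ:MSP} is almost surely feasible.
\end{assumption}

As in \cite{SFM13}, exceptional null sets are removed from $\Delta$, and all events under
consideration are taken to be measurable.

\subsection{The Tie-Break Rule}

\begin{definition}[Convex Order]\label{Def:Order}
A total order $\preceq$ on a convex set $X$ is \emph{convex} if $\{x\in X\mid x\preceq p\}$ is convex
for every $p\in X$.
\end{definition}

In a convex order, no convex combination of finitely many points comes after the last of them.

\begin{example}[Lexicographic Orders]\label{Exa:Lex}
Given convex functions $\varphi_1,\dots,\varphi_l:\R^d\to\R$, order the points $x$ by comparing the
vectors $G(x):=(\varphi_1(x),\dots,\varphi_l(x),x_1,\dots,x_d)$ lexicographically. This order is
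convex. Indeed, $G(\lambda x+(1-\lambda)y)\leq\lambda G(x)+(1-\lambda)G(y)$ componentwise for
$\lambda\in[0,1]$, and the vectors that are lexicographically at most $G(p)$ form a convex set. Every
non-empty compact set has a least element, found by minimizing the continuous components of $G$ in
turn.
\end{example}

\begin{assumption}[Tie-Break Rule]\label{Ass:Tie}
The cost and the tie-break rule together define a fixed convex order on $\X$, in which every
non-empty compact convex subset has a least element. The \emph{scenario solution} $x^\star$ is the
least feasible point of \eqref{Equ:MSP}.
\end{assumption}

Example~\ref{Exa:Lex} with $\varphi_1(x)=c^{\mathrm T}x$ covers the lexicographic rule, the
minimum-norm rule, and all problems whose optimizers are unique.

\begin{remark}[Convexity of the Rule]
The convexity of the rule is implicit in \cite{SFM13}, where it is used at the end of the proof of
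Lemma~3.8. It cannot be omitted. Take $\X=[-2,2]$, $c=0$, and $f(x,\delta)=|x-\delta|-1$ with $\delta$
uniform on $[-1,1]$, and select the feasible point farthest from $0$. For $\ep\leq1/2$ this gives
$\Pr[V>\ep]=2(1-\ep)^K-(1-2\ep)^K$, which exceeds the bound $(1-\ep)^K$.
\end{remark}

\subsection{Violation Probability and Support Rank}

The \emph{violation probability} of chance constraint $i$ is the random variable
\[
  V_i:=\Pr\bigl[f_i(x^\star,\delta)>0\,\big|\,x^\star\bigr],
\]
where $\delta$ is independent of all samples.

\begin{definition}[Support Rank]
The \emph{unconstrained subspace} $L_i$ is the linear space of all $\xi\in\R^d$ such that
$f_i(x+t\xi,\delta)=f_i(x,\delta)$ for all $x\in\R^d$, $t\in\R$, and $\delta\in\Delta$. The
\emph{support rank} of chance constraint $i$ is $\rho_i:=d-\dim L_i$.
\end{definition}

\section{Structural Properties of the Constraints}\label{Sec:Structure}

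This section is deterministic. It describes the subsets of a finite list of constraints that lead to
a given solution.

\subsection{Finite Problems}

Fix a linear subspace $L\subseteq\R^d$, and let $\pi$ be the orthogonal projection onto $L^\perp$.
The dimension of a convex set is that of its affine hull, and $\dim\emptyset:=-1$.

\begin{definition}[Finite Problem]\label{Def:Finite}
A \emph{finite problem} consists of a non-empty convex set $X\subseteq\R^d$ with a convex order, a
finite set $I$ of positive integers, and convex functions $g_h:\R^d\to\R$, $h\in I$, which satisfy
$g_h(x)=g_h(\pi x)$ for all $x$. For $S\subseteq I$ put
\[
  C_S:=\{x\in\R^d\mid g_h(x)\leq0\ \ \forall\,h\in S\}.
\]
Whenever $X\cap C_S$ is non-empty, it is required to have a least element $x(S)$, the
\emph{solution} of $S$. The \emph{class} of a solution $p$ is the family of all $S\subseteq I$ with
$x(S)=p$. The \emph{rank} of the problem is $\dim\pi X$.
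\end{definition}

Each $C_S$ is closed and convex, and it contains a point $x$ if and only if it contains $\pi x$.

\begin{definition}[Interval, $r$-Partition]
For $A\subseteq B$, the \emph{interval} $[A,B]$ is the family of all sets $S$ with
$A\subseteq S\subseteq B$. An \emph{$r$-partition} of a family of sets is a partition into intervals
$[A,B]$ with $|A|\leq r$.
\end{definition}

\subsection{The Cross-Section Lemma}

The optimality of a point can be tested on a set of lower dimension.

\begin{lemma}[Cross-Section]\label{Lem:Section}
For every solution $p$ of a finite problem there is a compact convex set $Y\subseteq L^\perp$,
possibly empty, such that $\dim Y<\dim\pi X$ and, for all $S$ with $p\in C_S$,
\[
  x(S)=p\quad\Longleftrightarrow\quad Y\cap C_S=\emptyset.
\]
\end{lemma}

\begin{proof}
Let $Q$ be the convex hull of the finitely many solutions that strictly precede $p$. If there are
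none, take $Y=\emptyset$. Otherwise $Q$ is a polytope in $X$, and all of its points strictly precede
$p$. None of them has the same projection as $p$, because it would satisfy the same constraints as
$p$, and $p$ could not be a solution. Hence some hyperplane $E$ strictly separates $\pi p$ from
$\pi Q$. Put
\[
  Y:=E\cap\pi\bigl(\conv(Q\cup\{p\})\bigr).
\]
Since $Y\subseteq E\cap\pi X$ and $\pi p\in\pi X\setminus E$, it follows that $\dim Y<\dim\pi X$.

Let $p\in C_S$. If $x(S)\neq p$, then $x(S)\in Q$. The segment from $\pi p$ to $\pi x(S)$ lies in
$C_S$ and crosses $E$ at a point of $Y$. Conversely, a point of $Y\cap C_S$ has the form $\pi z$ with
$z\in\conv(Q\cup\{p\})$. Then $z\in X\cap C_S$ and $z\preceq p$, while $z\neq p$ because
$\pi z\in E$. Thus $x(S)\neq p$.
\end{proof}

\subsection{The Partition Lemma}

The idea is to single out the constraint that first makes $Y$ infeasible, and to use it as the
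objective function of a problem on $Y$.

\begin{lemma}[Partition]\label{Lem:Partition}
In a finite problem of rank at most $r$, every class has an $r$-partition.
\end{lemma}

\begin{proof}
The proof is by induction on $r\geq0$. Let $p$ be a solution and $H:=\{h\in I\mid g_h(p)\leq0\}$. By
Lemma~\ref{Lem:Section}, the class of $p$ is
\[
  \{S\subseteq H\mid Y\cap C_S=\emptyset\},\qquad\text{where }\dim Y\leq r-1.
\]
If $Y$ is empty, as it must be for $r=0$, this is the single interval $[\emptyset,H]$.

Suppose that $Y$ is non-empty, and impose the constraints of a set $S\subseteq H$ on $Y$ in the order
of their indices. The set $S$ belongs to the class if and only if one of them, necessarily unique,
removes the last remaining points. Write $H_{<h}$ and $H_{\geq h}$ for the elements of $H$ that are
less than $h$ and at least $h$. Constraint $h$ plays this role for $S$ if and only if $h\in S$ and
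the set $T:=S\cap H_{<h}$ satisfies
\begin{equation}\label{Equ:First}
  Y\cap C_T\neq\emptyset\qquad\text{and}\qquad g_h>0\ \text{ on }\ Y\cap C_T.
\end{equation}

Fix $h\in H$. Consider the finite problem with domain $Y$, index set $H_{<h}$, and the order of
Example~\ref{Exa:Lex} given by $(g_h(x),x_1,\dots,x_d)$. Its rank is $\dim Y\leq r-1$. Condition
\eqref{Equ:First} says that $T$ has a solution in this problem, and that $g_h$ is positive there.
So the sets $T\subseteq H_{<h}$ with \eqref{Equ:First} form a disjoint union of classes of this
problem. By induction they have an $(r-1)$-partition into intervals $[A,B]$. The corresponding
intervals
\[
  [A\cup\{h\},\,B\cup H_{\geq h}]
\]
form an $r$-partition of the sets $S$ for which $h$ removes the last points of $Y$. Taking these
intervals for all $h\in H$ gives an $r$-partition of the class.
\end{proof}

\begin{remark}[Support Constraints]
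If $S$ lies in the interval $[A,B]$ of such a partition, then deleting an index outside $A$ does not
change $x(S)$. Hence $S$ has at most $r$ support constraints. This is the Support Rank Lemma
\cite[Lem.~3.8]{SFM13}, which thus comes as a by-product.
\end{remark}

\section{Feasibility of the Scenario Solution}\label{Sec:Feasibility}

This section first bounds the number of subsets of a finite list whose solution violates many
constraints. The Sampling Theorem follows by letting the list grow.

\subsection{The Counting Lemma}

\begin{lemma}[Counting]\label{Lem:Count}
Consider a finite problem of rank at most $r$ with $I=[n]$ and $X\cap C_{[n]}\neq\emptyset$. Let
$v(S)$ be the number of $h\in[n]$ with $g_h(x(S))>0$. Then, for all integers $r\leq k\leq n$ and
$0\leq m\leq n-r$,
\begin{equation}\label{Equ:Count}
  \#\bigl\{S\subseteq[n]\,\big|\,|S|=k,\ v(S)>m\bigr\}
  \leq\sum_{j=0}^{r-1}\binom{m+r}{j}\binom{n-m-r}{k-j}.
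\end{equation}
\end{lemma}

\begin{proof}
Call a partition \emph{regular} if it divides the subsets of $[n]$ with at least $r$ elements into
intervals $[A,B]$ with $|A|=r$.

First, there is a regular partition with $x(S)$ constant on each interval. Every subset of $[n]$ has
a solution, so Lemma~\ref{Lem:Partition} gives an $r$-partition of all subsets with this property.
As long as some interval has $|A|<r$ and admits an $h\in B\setminus A$, split it into
$[A\cup\{h\},B]$ and $[A,B\setminus\{h\}]$. This process ends, since the number of intervals grows.
The intervals that still have $|A|<r$ are then single sets with fewer than $r$ elements, and they
are dropped. For $S\in[A,B]$, the point $x(S)=x(B)$ satisfies all constraints in $B$, so
$v(S)\leq n-|B|$. The left-hand side of \eqref{Equ:Count} is therefore at most
\[
  M:=\text{the number of $k$-sets that lie in an interval with }n-|B|>m.
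\]

Second, $M$ is the same for all regular partitions. Let $a_j$ be the number of intervals with
$|B|=r+j$. Counting the sets with $r+l$ elements gives
\[
  \sum_{j=l}^{n-r}a_j\binom{j}{l}=\binom{n}{r+l},\qquad l=0,\dots,n-r.
\]
This system is triangular with unit diagonal. It determines the numbers $a_j$, and with them
$M=\sum_{j<n-m-r}a_j\binom{j}{k-r}$.

Third, evaluate $M$ on the regular partition that groups the sets by their $r$ smallest elements.
Its intervals are $[A,A\cup\{t+1,\dots,n\}]$ with $|A|=r$ and $t=\max A$ (where
$\max\emptyset:=0$), so $n-|B|=t-r$. The inequality $t-r>m$ holds if and only if the sets in the
interval have fewer than $r$ elements in $[m+r]$. Hence $M$ equals the right-hand side of
\eqref{Equ:Count}.
\end{proof}

\subsection{The Sampling Theorem}

\begin{theorem}[Sampling Theorem]\label{The:Sampling}
Under Assumptions~\ref{Ass:Basic} and~\ref{Ass:Tie}, every chance constraint $i\in[N]$ with
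$K_i\geq\rho_i$ satisfies
\begin{equation}\label{Equ:Sampling}
  \Pr[V_i>\ep_i]\leq\sum_{j=0}^{\rho_i-1}\binom{K_i}{j}\ep_i^{\,j}(1-\ep_i)^{K_i-j}.
\end{equation}
\end{theorem}

This includes \cite[Thm.~4.1]{SFM13}, where $K_i\geq d$ is assumed.

\begin{proof}
Write $r:=\rho_i$, $k:=K_i$, $\ep:=\ep_i$, and $L:=L_i$. Extend the samples of chance constraint $i$
to an infinite sequence $\delta_1,\delta_2,\dots$ of independent copies of $\delta$, independent of
the other samples. Put $g_h:=f_i(\cdot,\delta_h)$, and let $X$ be the set of points of $\X$ that
satisfy the sampled constraints of all other chance constraints. For every $n\geq k$, these data
almost surely form a finite problem with $I=[n]$ and $X\cap C_{[n]}\neq\emptyset$. Its rank is at
most $\dim L^\perp=r$, and $x([k])=x^\star$. Denote its violation counts by $v_n(S)$.

Since $\delta_1,\dots,\delta_n$ can be permuted without changing the joint law of all samples,
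$v_n(S)$ has the same distribution for every $k$-set $S$. Let $m:=\lfloor\ep n\rfloor$, with $n$
large enough that $m\leq n-r$. Taking expectations in \eqref{Equ:Count} yields
\begin{equation}\label{Equ:Hyper}
  \Pr\bigl[v_n([k])>\ep n\bigr]\leq
  \binom{n}{k}^{-1}\sum_{j=0}^{r-1}\binom{m+r}{j}\binom{n-m-r}{k-j}.
\end{equation}
As $n\to\infty$, the ratio $(m+r)/n$ tends to $\ep$, so the right-hand side of \eqref{Equ:Hyper}
tends to that of \eqref{Equ:Sampling}.

Given the original samples, the events $g_h(x^\star)>0$ for $h>k$ are independent and have
probability $V_i$. By the strong law of large numbers, $v_n([k])/n\to V_i$ almost surely. Thus on the
event $V_i>\ep$, almost surely $v_n([k])>\ep n$ for all large $n$. Fatou's lemma gives
\[
  \Pr[V_i>\ep]\leq\liminf_{n\to\infty}\Pr\bigl[v_n([k])>\ep n\bigr],
\]
which proves \eqref{Equ:Sampling}.
\end{proof}

\section{Example: A Degenerate Vertex}\label{Sec:Example}

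The following example shows how the Partition Lemma deals with degeneracy. Sets of indices are
written without braces and commas.

\subsection{Problem Statement}

Minimize $x_2$ over $X=[-1,1]^2$, with the lexicographic tie-break rule and $L=\{0\}$, subject to
subsets of the constraints
\[
  (1)\ x_2\geq x_1,\qquad(2)\ x_2\geq2x_1,\qquad(3)\ x_2\geq-x_1,\qquad(4)\ x_2\geq-2x_1.
\]
The class of the origin consists of the nine sets that meet both $12$ and $34$. The full set $1234$
has no support constraint at all, so the problem is degenerate.

\subsection{Solution via the Partition Lemma}

The other solutions span $Q=[-1,1]\times\{-1\}$. The line $E=\{x_2=-\tfrac12\}$ gives the
cross-section $Y=[-\tfrac12,\tfrac12]\times\{-\tfrac12\}$, on which the four constraints read
\[
  x_1\leq-\tfrac12,\qquad x_1\leq-\tfrac14,\qquad x_1\geq\tfrac12,\qquad x_1\geq\tfrac14.
\]
Only $h=3$ or $h=4$ can remove the last points of $Y$. In both cases the auxiliary problem maximizes
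$x_1$. Its solutions that violate $h$ are $x_1=-\tfrac12$, with class $[1,12]$, and $x_1=-\tfrac14$,
with class $[2,2]$. The class of the origin therefore splits into the intervals
\[
  [13,1234],\qquad[23,234],\qquad[14,124],\qquad[24,24].
\]
They contain $4+2+2+1=9$ sets, and each prescribes two constraints.

\end{document}
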